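\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the learning curve of the convex hull in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability that a new data point lies in the convex hull of $N$ training points measures how often a learner interpolates. It is also the learning curve of the best rule that learns convex sets without false positives. For Gaussian data, the cube and the ball, this curve is known to jump from $0$ to $1$ at a critical value of $\log N$. It has been an open question whether such a sharp threshold occurs for all log-concave distributions. We show that it does not. For the uniform distribution on the elastic-net ball $\{x\in\R^d:\|x\|_1+\|x\|_2^2\le1\}$ we compute the limit of the curve at $N=e^{td}$, and find that it lies strictly between $0$ and $1$ for every $t\ge1.28$. We then determine all possible shapes of the transition: they are exactly the log-concave distribution functions. Finally, we prove that the threshold is sharp whenever the condition number of the density is $o(d)$, and that this requirement cannot be relaxed.
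\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction is said to interpolate if the test point belongs to the convex hull of the training set, and to extrapolate otherwise. Balestriero, Pesenti and LeCun \cite{BaPeLe21} argue that in high dimensions nearly all predictions extrapolate, unless the training set is exponentially large. This paper is about the way in which one regime turns into the other as the sample grows.

Let $X,X_1,X_2,\ldots$ be independent random vectors with distribution $\mu$ on $\R^d$, and define the \emph{learning curve}
\[
  p(N)=\PP\{X\in K_N\}~,\qquad\text{where } K_N=\conv\{X_1,\ldots,X_N\}~.
\]
Non-integer values of $N$ are rounded down. The name comes from a classical learning problem. Suppose that the $X_i$ are positive examples of an unknown convex set, and that the learner may never accept a point outside this set. The largest region it can safely accept is $K_N$, which is the output of the closure algorithm \cite{Nat87,HeSlWa90}. Thus $p(N)$ is the best recall achievable without false positives. Since $K_N$ is the intersection of all halfspaces that contain the sample, $p(N)$ is also the coverage of the optimal error-free selective linear classifier \cite{ElWi10} when all labels are positive.

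In the standard examples, learning is an all-or-nothing phenomenon. Given measures $\mu_d$ on $\R^d$ with learning curves $p_d$, we say that there is a \emph{sharp threshold} if, for some numbers $T_d>0$ and every $\epsilon>0$,
\begin{equation}
\label{eq:sharp}
  p_d\big(e^{(1-\epsilon)T_d}\big)\to0
  \qquad\text{and}\qquad
  p_d\big(e^{(1+\epsilon)T_d}\big)\to1
  \qquad\text{as } d\to\infty~.
\end{equation}
For instance, standard Gaussian data have a sharp threshold with $T_d=d/2$.

Some assumption is needed for \eqref{eq:sharp}. If half of the mass sits at the origin and the other half is Gaussian, then the curve stays near $1/2$ from moderate up to exponentially large sample sizes. The natural way to rule out such mixtures is to require that $\mu$ be \emph{log-concave}, meaning that it has a density $f=e^{-U}$ with $U:\R^d\to\R\cup\{\infty\}$ convex. Brazitikos, Giannopoulos and Pafis \cite{BrGiPa24b} raised the following question.
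\begin{quote}
\emph{Does every sequence of log-concave distributions have a sharp threshold?}
\end{quote}
To our knowledge, it has remained open even for uniform distributions on convex bodies.

The question can be phrased in terms of Tukey's depth \cite{Tuk75}. For $x\in\R^d$ and a unit vector $u$, let $H(x,u)=\{y:\langle y-x,u\rangle\ge0\}$, and put
\[
  q(x)=\inf_{\|u\|=1}\mu(H(x,u))
  \qquad\text{and}\qquad
  I(x)=\log\frac1{q(x)}~,
\]
where $\|\cdot\|$ is the Euclidean norm. By a result of Hayakawa, Lyons and Oberhauser \cite{HaLyOb23}, the convex hull reaches $x$ after $1/q(x)$ samples, up to a factor of order $d$. We use this in the following form, derived in the Appendix.

\begin{lemma}
\label{lem:curve}
For all $t\in\R$ and $z\ge0$,
\[
  \PP\{I(X)\le t-z\}-2^{1-e^z/(3d+1)}\;\le\; p(e^t)\;\le\;\PP\{I(X)\le t+z\}+e^{-z}~.
\]
\end{lemma}

With $z=2\log d$, both error terms tend to zero. Hence, on any scale larger than $\log d$, the function $t\mapsto p(e^t)$ may be identified with the distribution function of $I(X)$, and the question is whether $I(X)$ concentrates.

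We answer it in the negative, and then describe what remains true. The transition may occupy a window as wide as $\log N$ itself, even for a simple and highly symmetric convex body. Its shape is always log-concave, and is otherwise arbitrary. For smooth densities the threshold is sharp, and we find exactly how much smoothness is required.

\subsection{Related literature}

Dyer, F\"uredi and McDiarmid \cite{DyFuMc92} proved a sharp threshold for the cube. Their method, which estimates the depth by Chernoff bounds and a change of measure, underlies most later work, including ours. Sharp thresholds were subsequently found for Gaussian and spherical points \cite{Piv07}, for a class of product measures \cite{GaGi09}, and for beta distributions, among them the uniform distribution on the ball \cite{BoChGrTeTu19}. The simplex is studied in \cite{FrPeTk20}, and rough upper and lower thresholds for broader classes of measures are given in \cite{ChTkVr21}.

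The general log-concave case is taken up in \cite{BrGiPa24a,BrGiPa24b}. The main tool there is the Cram\'er transform
\[
  \Lambda^*(x)=\sup_{\theta\in\R^d}\left(-\log\E\, e^{\langle\theta,X-x\rangle}\right)~.
\]
In \cite{BrGiPa24b} a sharp threshold is obtained under conditions of which the main one is that
\[
  \beta(\mu)=\frac{\Var(\Lambda^*(X))}{(\E\Lambda^*(X))^2}
\]
be small. The moments of $\Lambda^*$ and its relation to $I$ are studied further in \cite{BrCh,GiTz25}. Most recently, Pafis \cite{Paf26} compares the two functions for convex bodies, studies their fluctuations, and gives a criterion for a sharp threshold. Counterexamples are known for discrete analogues of log-concavity \cite{BrPa26}, but these measures are atomic and do not decide the question above.

\subsection{Contributions and outline}

There are three results, each of which has its own section.

\subsubsection*{The elastic-net ball has no sharp threshold}

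For $a>0$, consider the constraint set of the elastic net \cite{ZoHa05},
\[
  B_{d,a}=\left\{x\in\R^d:\ \|x\|_1+a\|x\|^2\le1\right\}~.
\]
Let $t_0=\gamma+\log2=1.27\ldots$, where $\gamma$ is Euler's constant. In Section \ref{sec:elastic} we find the limit law of $I(X)/d$ for this body. Theorem \ref{thm:elastic} and Lemma \ref{lem:curve} give the following.

\begin{tcolorbox}
\begin{corollary}
\label{cor:elastic}
Fix $a>0$ and let $\mu_d$ be uniform on $B_{d,a}$. For every $t\ne t_0$,
\[
  \lim_{d\to\infty}p_d\big(e^{td}\big)=F_a(t)~,
\]
where $F_a$ is the explicit function \eqref{eq:Fa}. It vanishes for $t<t_0$, it is continuous and strictly increasing on $[t_0,\infty)$, and
\[
  F_a(t_0)=e^{-2a}~,\qquad
  1-F_a(t)\sim\frac{2ea}{\pi}\,e^{-2t}\quad\text{as } t\to\infty~.
\]
In particular, there is no sharp threshold.
\end{corollary}
\end{tcolorbox}

Thus $4^d$ training points suffice to interpolate a constant fraction of the test points, yet for no constant $C$ do $C^d$ points suffice to interpolate nearly all of them. Instead, the error decreases in proportion to $N^{-2/d}$. This parallels the classical rate $N^{-2/(d+1)}$ for curved bodies in fixed dimension \cite{Sch94}. We also show that $\beta(\mu_d)$ stays bounded away from zero, so the main condition of \cite{BrGiPa24b} can fail.

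The mechanism is the following. For a typical point $x$, the slack $1-\|x\|_1-a\|x\|^2$ is of order $1/d$, and its fluctuations are of the same order. If $x$ is a convex combination of other points of the body, the quadratic term forces their mean squared distance from $x$ to be at most the slack divided by $a$. When this restriction is active, changing the slack by a constant factor changes the volume available to those points by an exponential factor. The difficulty of a test point is therefore governed by a single random variable that does not concentrate.

\subsubsection*{The possible learning curves are the log-concave ones}

Call a distribution function $F$ a \emph{limit profile} if there are log-concave measures $\mu_d$ on $\R^d$ and numbers $T_d,\Delta_d$, with $\Delta_d/\log d\to\infty$, such that
\[
  p_d\big(e^{T_d+t\Delta_d}\big)\to F(t)
\]
at every continuity point of $F$. Theorem \ref{thm:shape} in Section \ref{sec:shape} identifies all limit profiles. It also shows that the window of Corollary \ref{cor:elastic} has the largest possible order.

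\begin{tcolorbox}
\begin{corollary}
\label{cor:shape}
A distribution function is a limit profile if and only if it is log-concave. Moreover, for every $\delta\in(0,1/2)$ there is a constant $C=C(\delta)$ such that, for all $d\ge C$ and every log-concave measure on $\R^d$,
\[
  p(N)\ge\delta\qquad\text{implies}\qquad p\big(C^dN\big)\ge1-\delta~.
\]
\end{corollary}
\end{tcolorbox}

\subsubsection*{A little noise restores the threshold}

Suppose that $\mu$ has a log-concave density $e^{-U}$ and that $\nabla U$ is Lipschitz on $\R^d$, with constant $L$. Its \emph{condition number} is the scale-invariant quantity
\[
  \kappa(\mu)=L\,\|\Cov(\mu)\|_{\mathrm{op}}~.
\]
Theorem \ref{thm:smooth} in Section \ref{sec:smooth} determines which bounds on $\kappa$ guarantee a sharp threshold.

\begin{tcolorbox}
\begin{corollary}
\label{cor:smooth}
Every sequence of log-concave measures with $\kappa(\mu_d)=o(d)$ has a sharp threshold. For every $\epsilon>0$, there is a sequence of log-concave measures with $\kappa(\mu_d)\le\epsilon d$ for all large $d$ that has no sharp threshold.
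\end{corollary}
\end{tcolorbox}

In particular, take any log-concave data with covariance at most the identity, and add Gaussian noise of variance $\sigma_d^2$ to each coordinate of the training and test points. Then $\kappa\le1+\sigma_d^{-2}$, so the threshold is sharp as soon as $d\sigma_d^2\to\infty$. No constant value of $d\sigma_d^2$ is enough.

The first assertion of Corollary \ref{cor:smooth} uses the solution of the Kannan--Lov\'asz--Simonovits conjecture given in the recent preprints \cite{BiKlLe26,BaKa26}. With the earlier bound of Klartag \cite{Kla23}, the same proof works for $\kappa(\mu_d)=o(d/\log d)$. No other result of the paper depends on either bound.

\section{Depth of typical points of the elastic-net ball}
\label{sec:elastic}

The limit law is expressed through a family of truncated Gaussian densities. For $w>0$ and $\lambda\ge0$, let
\begin{equation}
\label{eq:family}
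  f_{w,\lambda}(y)=\exp\left(-g-b(y-w)-\lambda(y-w)^2\right)~,\qquad y>0~,
\end{equation}
where $g=g(w,\lambda)$ and $b=b(w,\lambda)$ are the unique numbers for which this is a probability density with mean $w$. For $\lambda=0$ it is an exponential density. Denote its variance by $v(w,\lambda)$. Its entropy is $h(w,\lambda)=g(w,\lambda)+\lambda v(w,\lambda)$. With $W$ a standard exponential random variable, set
\[
  \ol v(\lambda)=\E\, v(W,\lambda)
  \qquad\text{and}\qquad
  \tau(\lambda)=\log(2e)-\E\, h(W,\lambda)~.
\]
Lemma \ref{lem:family} in the Appendix shows that, as $\lambda$ runs over $[0,\infty)$, the function $\ol v$ decreases from $2$ to $0$ and $\tau$ increases from $t_0$ to $\infty$, both continuously and strictly. We may therefore define a distribution function by
\begin{equation}
\label{eq:Fa}
  F_a(t)=0\quad\text{for } t<t_0~,\qquad
  F_a(\tau(\lambda))=e^{-a\ol v(\lambda)}\quad\text{for }\lambda\ge0~.
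\end{equation}
The properties of $F_a$ listed in Corollary \ref{cor:elastic} follow from the same lemma.

\begin{theorem}
\label{thm:elastic}
Fix $a>0$ and let $X$ be uniform on $B_{d,a}$. As $d\to\infty$, both $I(X)/d$ and $\Lambda^*(X)/d$ converge in distribution to $F_a$.
\end{theorem}

If $\beta(\mu_d)$ tended to zero along a subsequence, then $\Lambda^*(X)/\E\Lambda^*(X)$ would tend to $1$ in probability along it. This is impossible because $F_a$ is not a point mass. Hence $\liminf_d\beta(\mu_d)>0$.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:elastic}:}
The functions $I$ and $\Lambda^*$ are affine invariant, so we may take $X$ uniform on
\[
  K=d\cdot B_{d,a}=\{y:\psi(y)\le d\}~,\qquad\text{where }\psi(y)=\|y\|_1+\frac ad\|y\|^2~.
\]
Let $S_d=d-\psi(X)$ be the slack. By Lemma \ref{lem:typical} below, $S_d$ converges in distribution to a standard exponential variable $S$. We prove that, for any fixed $\lambda>0$ and $\epsilon>0$, the following two statements hold with probability tending to one:
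\begin{gather}
  \Lambda^*(X)/d\ \ge\ \tau(\lambda)+\lambda\left(\ol v(\lambda)-S_d/a\right)-\epsilon~,\label{eq:lower}\\
  \text{if}\quad S_d\ge a\ol v(\lambda)~,\quad\text{then}\quad I(X)/d\ \le\ \tau(\lambda)+\epsilon~.\label{eq:upper}
\end{gather}

Let us first see why this suffices. Let $t=\tau(\lambda)$ with $\lambda>0$. Using \eqref{eq:lower} and letting $\epsilon\to0$,
\[
  \limsup_{d\to\infty}\PP\{\Lambda^*(X)\le td\}\le\PP\{S\ge a\ol v(\lambda)\}=F_a(t)~.
\]
Using \eqref{eq:upper} with $\lambda'\in(0,\lambda)$ and $\epsilon=\tau(\lambda)-\tau(\lambda')$,
\[
  \liminf_{d\to\infty}\PP\{I(X)\le td\}\ge e^{-a\ol v(\lambda')}~,
\]
and the right-hand side tends to $F_a(t)$ as $\lambda'\uparrow\lambda$. Since $\Lambda^*\le I$ (Lemma \ref{lem:depth} in the Appendix), both probabilities converge to $F_a(t)$. If $t<t_0$, then \eqref{eq:lower} bounds the upper limit of both probabilities by $\PP\{\lambda S/a\ge t_0-t\}$, which vanishes as $\lambda\downarrow0$.

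In proving \eqref{eq:lower} and \eqref{eq:upper}, we fix a realization $x$ of $X$ with slack $s=d-\psi(x)$. By the symmetry of $K$, we may assume that all coordinates of $x$ are positive. Let $u$ be the vector with coordinates $u_i=1+2ax_i/d$, which lie in $[1,1+2a]$. Writing $y_i^-=\max(-y_i,0)$, we have $|y_i|=y_i+2y_i^-$. Expanding $\psi$ around $x$ then shows that
\begin{equation}
\label{eq:K}
  y\in K\quad\text{if and only if}\quad
  \langle u,y-x\rangle+2\sum_{i=1}^dy_i^-+\frac ad\|y-x\|^2\le s~.
\end{equation}

\medskip
\noindent\emph{Proof of \eqref{eq:lower}.}
Fix $\eta\in(0,1)$. Let $b_i=b(x_i,\lambda)$ if $x_i\in[\eta,1/\eta]$ and $b_i=0$ otherwise, and define $\theta\in\R^d$ by $\theta_i=(\lambda d/a)u_i-b_i$. By \eqref{eq:K}, every $y\in K$ satisfies
\[
  \langle\theta,y-x\rangle\le\frac{\lambda ds}{a}-\sum_{i=1}^d\left(b_i(y_i-x_i)+\lambda(y_i-x_i)^2+\frac{2\lambda d}{a}y_i^-\right)~.
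\]
We exponentiate, integrate over $K$, and enlarge the domain of integration to $\R^d$. This gives
\[
  \int_Ke^{\langle\theta,y-x\rangle}\,dy\le e^{\lambda ds/a}\prod_{i=1}^dJ_i~,
\]
where
\[
  J_i=\int_\R\exp\left(-b_i(y-x_i)-\lambda(y-x_i)^2-\frac{2\lambda d}{a}y^-\right)dy~.
\]
If $x_i\notin[\eta,1/\eta]$, then $J_i\le\sqrt{\pi/\lambda}$. If $x_i\in[\eta,1/\eta]$, then the positive half-line contributes exactly $e^{g(x_i,\lambda)}$ to $J_i$. The functions $b(\cdot,\lambda)$ and $g(\cdot,\lambda)$ are bounded on $[\eta,1/\eta]$, so the negative half-line contributes $O(1/d)$, and $\log J_i\le g(x_i,\lambda)+O(1/d)$. The implied constants depend only on $a$, $\lambda$ and $\eta$.

Let $G_\eta(w)$ equal $g(w,\lambda)$ on $[\eta,1/\eta]$ and $\frac12\log(\pi/\lambda)$ elsewhere. We have shown that
\[
  \frac{\Lambda^*(x)}d\ge\frac{\log\vol(K)}d-\frac{\lambda s}a-\frac1d\sum_{i=1}^dG_\eta(x_i)-O(1/d)~.
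\]
By Lemma \ref{lem:typical}, the first term tends to $\log(2e)$ and the average tends to $\E G_\eta(W)$ in probability. The variable $g(W,\lambda)$ is integrable by Lemma \ref{lem:family}, and so, as $\eta\to0$,
\[
  \E G_\eta(W)\to\E\, g(W,\lambda)=\log(2e)-\tau(\lambda)-\lambda\ol v(\lambda)~.
\]
Choosing $\eta$ small enough yields \eqref{eq:lower}.

\medskip
\noindent\emph{Proof of \eqref{eq:upper}.}
By Lemmas \ref{lem:typical} and \ref{lem:family}, there is a sequence $\delta_d\to0$ such that, with probability tending to one, the averages over $i$ of
\[
  x_i~,\qquad x_i^2~,\qquad v(x_i,\lambda)~,\qquad h(x_i,\lambda)
\]
are within $\delta_d$ of $1$, $2$, $\ol v(\lambda)$ and $\log(2e)-\tau(\lambda)$, respectively. Fix such an $x$, and assume that $s\ge a\ol v(\lambda)$. We construct a log-concave vector with mean $x$ that has large entropy and usually lies in $K$. The symbols $O_P$ and $o_P$ below refer to the randomness of this construction, and are uniform in $x$.

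Let $Y_1,\ldots,Y_d$ be independent, with $Y_i$ having density $f_{x_i,\lambda}$. The variables
\[
  \langle u,Y-x\rangle~,\qquad\|Y-x\|^2~,\qquad\sum_{i=1}^db(x_i,\lambda)(Y_i-x_i)
\]
all have variance $O(d)$. This follows from the bounds $v\le1/(2\lambda)$ and $b^2v\le1$ of Lemma \ref{lem:family}, together with the fourth moment bound recalled at the start of the Appendix. By Chebyshev's inequality and \eqref{eq:family},
\begin{gather}
  \langle u,Y-x\rangle=O_P(\sqrt d)~,\qquad\frac1d\|Y-x\|^2=\ol v(\lambda)+o_P(1)~,\label{eq:Y1}\\
  -\frac1d\sum_{i=1}^d\log f_{x_i,\lambda}(Y_i)=\log(2e)-\tau(\lambda)+o_P(1)~.\label{eq:Y2}
\end{gather}
The fluctuations of $Y$ in the direction $u$ are too large for \eqref{eq:K}, so we flatten them. Fix $\eta\in(0,1)$ and set
\[
  Z=x+(1-\eta)A(Y-x)~,\qquad\text{where}\quad Az=z-\left(1-\frac1d\right)\frac{\langle u,z\rangle}{\langle u,x\rangle}\,x~.
\]
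The linear map $A$ has determinant $1/d$ and satisfies $\langle u,Az\rangle=\langle u,z\rangle/d$. In particular, $Z$ is log-concave with mean $x$.

For large $d$ we have $\langle u,x\rangle\ge d/2$, so \eqref{eq:Y1} gives
\[
  Z=(1-\eta)Y+(\eta-\xi)x\qquad\text{for a scalar }\xi=O_P(d^{-1/2})~.
\]
Hence all coordinates of $Z$ are positive with probability tending to one. Moreover, $\langle u,Z-x\rangle=o_P(1)$ and, since $\|\xi x\|=O_P(1)$,
\[
  \frac ad\|Z-x\|^2=(1-\eta)^2a\ol v(\lambda)+o_P(1)~.
\]
As $s\ge a\ol v(\lambda)>0$, criterion \eqref{eq:K} shows that $Z\in K$ with probability tending to one.

On this event, the ratio of the density of $Z$ to the uniform density on $K$, evaluated at $Z$, equals
\[
  \vol(K)\cdot d\,(1-\eta)^{-d}\prod_{i=1}^df_{x_i,\lambda}(Y_i)
  =\exp\Big(d\big(\tau(\lambda)-\log(1-\eta)+o_P(1)\big)\Big)~,
\]
by \eqref{eq:Y2} and Lemma \ref{lem:typical}. Choose $\eta$ so that $-\log(1-\eta)<\epsilon/2$. Then Lemma \ref{lem:depth} gives $I(x)\le d(\tau(\lambda)+\epsilon)$ for all large $d$. \qed

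\medskip
It remains to prove the facts about a uniform point of $K$ that were used above.

\begin{lemma}
\label{lem:typical}
Let $X$ be uniform on $K$, with coordinates $X^{(1)},\ldots,X^{(d)}$. As $d\to\infty$:
\begin{enumerate}
\item[(i)] $d^{-1}\log\vol(K)\to\log(2e)$;
\item[(ii)] $d-\psi(X)$ converges in distribution to a standard exponential variable;
\item[(iii)] $d^{-1}\sum_iG(|X^{(i)}|)\to\E G(W)$ in probability, for every $G:(0,\infty)\to\R$ that has finitely many discontinuities and satisfies $|G(w)|\le C(1+w^2+|\log w|)$ for some $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X'$ be uniform on $\{y:\|y\|_1\le d\}$. This set contains $K$ and has volume $(2d)^d/d!=(2e)^{d+o(d)}$. The norm $R=\|X'\|_1$ satisfies $\PP\{d-R>z\}=(1-z/d)^d\to e^{-z}$ for $z\ge0$. The absolute values of the coordinates of $X'$ may be represented as $\alpha W_1,\ldots,\alpha W_d$, where the $W_i$ are independent standard exponential variables, independent of $R$, and $\alpha=R/\sum_iW_i$ (see \cite{ScZi90}). Note that $\alpha\to1$ in probability.

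We first prove (iii) for $X'$. For $\epsilon\le1/2$, let $\omega_\epsilon(w)=\sup_{|c-1|\le\epsilon}|G(cw)-G(w)|$. On the event $|\alpha-1|\le\epsilon$, the averages of $G(\alpha W_i)$ and $G(W_i)$ differ by at most the average of $\omega_\epsilon(W_i)$. By dominated convergence, $\E\,\omega_\epsilon(W)\to0$ as $\epsilon\to0$. The claim now follows from the law of large numbers.

Taking $G(w)=w^2$ shows that $d-\psi(X')=d-R-(a/d)\|X'\|^2$ converges in distribution to $W-2a$. Therefore $\PP\{X'\in K\}\to e^{-2a}$, which gives (i). The vector $X$ is distributed as $X'$ conditioned on this event. Hence (iii) carries over to $X$, and (ii) follows from the memoryless property of $W$.
\end{proof}

\section{Shape and width of the transition}
\label{sec:shape}

We now turn to general log-concave measures. Write $D(t)=\PP\{I(X)\le t\}$.

\begin{theorem}
\label{thm:shape}
\leavevmode
\begin{enumerate}
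\item[(i)] For every log-concave measure, the function $D$ is log-concave.
\item[(ii)] For every log-concave measure on $\R^d$, every $t\in\R$ and every $\epsilon\in(0,1)$,
\[
  D\big(t+d\log(1/\epsilon)+4d\big)\ge(1-e^{-d})\,D(t)^\epsilon~.
\]
\item[(iii)] For every log-concave distribution function $F$, there are log-concave measures $\mu_d$ and numbers $T_d$ and $\Delta_d\ge\sqrt d$ such that $(I(X)-T_d)/\Delta_d$ converges in distribution to $F$.
\end{enumerate}
\end{theorem}

Corollary \ref{cor:shape} is obtained as follows. By Lemma \ref{lem:curve}, the convergence in the definition of a limit profile is equivalent to the convergence of $(I(X)-T_d)/\Delta_d$ to $F$ in distribution. The inequality that defines log-concavity passes to the limit at continuity points, and extends to all points by right-continuity. So (i) and (iii) give the characterization. The bound on the width follows from Lemma \ref{lem:curve} and (ii), with $\epsilon$ so small that $(\delta/2)^\epsilon\ge1-\delta/2$. Part (ii) is close in spirit to the estimates of \cite{GiTz25,Paf26}, and we include its short proof to complete the picture.

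For part (iii) we use a Gaussian vector whose length is capped at a level that depends on one additional coordinate. Let $r:(0,\infty)\to(-\infty,3/4]$ be a concave function that is positive somewhere. Let $n=d-1$, and let $S$ and $Y$ be independent, with $S$ standard exponential and $Y$ standard Gaussian in $\R^n$. Denote by $\mu_{d,r}$ the law of $(S,Y)$ conditioned on the event
\[
  A_d=\left\{\|Y\|^2\le n(1+r(S))\right\}~.
\]
This constraint defines a convex set, so $\mu_{d,r}$ is log-concave. The function $r$ has at most two zeros, and $\|Y\|^2/n\to1$ in probability. Hence the symmetric difference of $A_d$ and $\{r(S)>0\}$ has probability tending to zero. In particular, $\liminf_d\PP(A_d)>0$. Define
\[
  \Phi(v)=\frac{v-\log v}2~,\qquad0<v\le1~.
\]

\begin{proposition}
\label{prop:gauss}
Let $x_d=(s_d,y_d)\in(0,\infty)\times\R^n$ be such that $\|y_d\|^2/d\to1$ and $s_d\to s>0$, where $r(s)>0$. Then, under $\mu_{d,r}$,
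\[
  I(x_d)/d\to\Phi(r(s))~.
\]
\end{proposition}

\begin{proof}
Let $v=r(s_d)$, which is positive for large $d$. Let $\rho$ be a supergradient of $r$ at $s_d$, and set
\begin{equation}
\label{eq:theta}
  \lambda=\frac12\left(\frac1v-1\right)>0~,\qquad\theta=\left(-\lambda n\rho,\ \frac{y_d}v\right)~.
\end{equation}
On $A_d$ we have $\|Y\|^2\le n(1+v+\rho(S-s_d))$, and so
\[
  -\lambda n\rho(S-s_d)\le\lambda n(1+v)-\lambda\|Y\|^2~.
\]
If $X$ has law $\mu_{d,r}$, it follows that
\begin{align}
  \PP(A_d)\,\E\, e^{\langle\theta,X-x_d\rangle}
  &\le e^{\lambda n(1+v)}\,\E\exp\left(-\lambda\|Y\|^2+\frac{\langle y_d,Y-y_d\rangle}v\right)\nonumber\\
  &=e^{\lambda n(1+v)}\,v^{n/2}\,e^{-\|y_d\|^2/(2v)}\nonumber\\
  &=\exp\left(-n\Phi(v)-\frac{\|y_d\|^2-n}{2v}\right)~.\label{eq:chernoff}
\end{align}
Since $I\ge\Lambda^*$, this gives $\liminf_d I(x_d)/d\ge\Phi(r(s))$.

For the opposite bound, fix $v'\in(0,r(s))$. Choose $\eta\in(0,s/2)$ such that $r>v'+\eta$ on $[s-2\eta,s+2\eta]$. Let $Z=(S',Y')$, where $S'$ is uniform on $[s_d-\eta,s_d+\eta]$, and $Y'$ is an independent Gaussian vector with mean $y_d$ and covariance $v'$ times the identity. Then $Z$ is log-concave with mean $x_d$. In probability,
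\[
  \|Y'-y_d\|^2/n\to v'\qquad\text{and}\qquad\|Y'\|^2/n\to1+v'~.
\]
Thus $Z$ satisfies the constraint defining $\mu_{d,r}$ with probability tending to one. When it does, the logarithm of the ratio of the two densities at $Z$ is
\[
  -\frac n2\log v'-\frac{\|Y'-y_d\|^2}{2v'}+\frac{\|Y'\|^2}2+O(1)=n\big(\Phi(v')+o_P(1)\big)~.
\]
Lemma \ref{lem:depth} gives $\limsup_d I(x_d)/d\le\Phi(v')$. Now let $v'\uparrow r(s)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:shape}:}
(i) For each $u$, the function $x\mapsto\mu(H(x,u))=\int_{H(0,u)}f(x+y)\,dy$ is log-concave by Pr\'ekopa's theorem \cite{Pre73}. Hence $I$ is a supremum of convex functions, and is convex. Consequently, for $\alpha\in(0,1)$,
\[
  (1-\alpha)\{I\le s\}+\alpha\{I\le t\}\subset\{I\le(1-\alpha)s+\alpha t\}~.
\]
The claim follows from the inequality
\begin{equation}
\label{eq:PL}
  \mu((1-\alpha)A+\alpha B)\ge\mu(A)^{1-\alpha}\mu(B)^\alpha~,
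\end{equation}
which holds for every log-concave $\mu$ and all convex sets $A,B$ \cite{Pre73}.

\medskip
(ii) Let $m=\sup f$ and $A=\{y:f(y)\ge e^{-4d}m\}$. Integrating the inequality $\sqrt{f(x)f(x_0)}\le f((x+x_0)/2)$ over $x$, and taking the supremum over $x_0$, gives $\E\sqrt{m/f(X)}\le2^d$. By Markov's inequality, $\mu(A)\ge1-2^de^{-2d}\ge1-e^{-d}$.

Let $x=(1-\epsilon)y+\epsilon z$, where $y\in A$ and $I(z)\le t$. The map $w\mapsto(1-\epsilon)y+\epsilon w$ sends $H(z,u)$ onto $H(x,u)$. Since $f(y)\ge e^{-4d}f(w)$ for all $w$,
\[
  \mu(H(x,u))\ge\epsilon^d\int_{H(z,u)}f(y)^{1-\epsilon}f(w)^\epsilon\,dw\ge\epsilon^de^{-4d}\mu(H(z,u))~.
\]
So $I\le t+d\log(1/\epsilon)+4d$ on the set $(1-\epsilon)A+\epsilon\{I\le t\}$, and \eqref{eq:PL} completes the proof.

\medskip
(iii) For $s>0$, let $Q(s)=\inf\{t:F(t)\ge e^{-s}\}$. This function is finite. It is convex, because its epigraph $\{(s,t):s>0,\ s+\log F(t)\ge0\}$ is convex. Since $e^{-S}$ is uniform on $(0,1)$, the variable $Q(S)$ has distribution function $F$.

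For small $\epsilon>0$, the function
\[
  r_\epsilon(s)=\min\left(\frac12-2\epsilon Q(s),\ \frac34\right)
\]
is concave and positive somewhere. Let $X$ have law $\mu_{d,r_\epsilon}$. Its first coordinate converges in distribution to $S$ conditioned on $r_\epsilon(S)>0$. The squared norm of its remaining coordinates, divided by $d$, tends to $1$ in probability. By rotational symmetry, $I(X)$ depends only on these two quantities. Proposition \ref{prop:gauss} and the extended continuous mapping theorem show that, as $d\to\infty$, the variable $(I(X)-d\Phi(1/2))/(\epsilon d)$ converges in distribution to
\[
  \frac{\Phi(r_\epsilon(S))-\Phi(1/2)}{\epsilon}\qquad\text{conditioned on } r_\epsilon(S)>0~.
\]
As $\epsilon\to0$, the probability of the conditioning event tends to one. Since $\Phi'(1/2)=-1/2$, the displayed variable tends to $Q(S)$ pointwise. Convergence in distribution is metrizable, so we may let $\epsilon=\epsilon_d$ tend to zero so slowly that $\epsilon_d\ge d^{-1/2}$ and the limit along this sequence is $F$. Take $T_d=d\Phi(1/2)$ and $\Delta_d=\epsilon_dd$. \qed

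\section{Smooth densities have a sharp threshold}
\label{sec:smooth}

In the examples above, $I$ changes by an amount of order $d$ over a bounded distance. Here we show that smoothness of the density prevents this, and we find the degree of smoothness at which it becomes possible again.

\begin{theorem}
\label{thm:smooth}
\leavevmode
\begin{enumerate}
\item[(i)] There are universal constants $c,C>0$ such that, for all $d\ge C$ and every log-concave measure $\mu$ on $\R^d$ with finite condition number,
\[
  \Var\sqrt{I(X)}\le C\kappa(\mu)\qquad\text{and}\qquad\E\sqrt{I(X)}\ge c\sqrt d~.
\]
\item[(ii)] Let $M\ge1$, $\eta=1/(4M)$ and $r(s)=1/2+\eta\min(s,1)$. Let $\wt\mu_d$ be the convolution of $\mu_{d,r}$ with the centered Gaussian measure whose covariance is $M/d$ times the identity. Then $\wt\mu_d$ is log-concave, $\kappa(\wt\mu_d)\le3d/M$ for large $d$, and the sequence $\wt\mu_d$ has no sharp threshold.
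\end{enumerate}
\end{theorem}

If $\kappa(\mu_d)=o(d)$, part (i) and Chebyshev's inequality give $I(X)/T_d\to1$ in probability, where $T_d=(\E\sqrt{I(X)})^2\ge c^2d$. Lemma \ref{lem:curve} then yields \eqref{eq:sharp}. Together with part (ii), this proves Corollary \ref{cor:smooth}.

The proof of (i) rests on two known results.

\begin{proposition}
\label{prop:known}
There are universal constants $c,C>0$ such that the following hold for every log-concave random vector $X$ in $\R^d$.
\begin{enumerate}
\item[(a)] {\rm(\cite{BiKlLe26,BaKa26}.)} Every $1$-Lipschitz function $\varphi$ satisfies $\Var\varphi(X)\le C\|\Cov(X)\|_{\mathrm{op}}$.
\item[(b)] {\rm(\cite[Theorem 1.1]{BrGiPa24a}, with the bound on the isotropic constant from \cite{KlLe25}.)} If $d\ge C$, then $\E\, q(X)\le e^{-cd}$.
\end{enumerate}
\end{proposition}

\noindent{\bf Proof of Theorem \ref{thm:smooth}:}
(i) Fix a unit vector $u$ and let
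\[
  J(x)=-\log\mu(H(x,u))=-\log\int_{H(0,u)}e^{-U(x+y)}\,dy~.
\]
This function is positive, finite and convex. For each $y$, the function $x\mapsto L\|x\|^2/2-U(x+y)$ is convex. By H\"older's inequality, an integral of log-convex functions is log-convex, so $L\|x\|^2/2-J(x)$ is convex as well. It follows that $J$ is differentiable and that, for all $x$ and $z$,
\[
  0\le J(x+z)\le J(x)+\langle\nabla J(x),z\rangle+\frac L2\|z\|^2~.
\]
Taking $z=-\nabla J(x)/L$ gives $\|\nabla J\|^2\le2LJ$. Hence $\sqrt J$ is Lipschitz with constant $\sqrt{L/2}$.

The function $\sqrt I$ is the supremum of these functions over $u$, and it is finite at the mean of $\mu$ by Gr\"unbaum's inequality (see the Appendix). It is therefore also Lipschitz with constant $\sqrt{L/2}$, and the variance bound follows from Proposition \ref{prop:known}(a). By Proposition \ref{prop:known}(b) and Markov's inequality, $\PP\{I(X)\le cd/2\}\le e^{-cd/2}$. This gives the bound on the mean.

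\medskip
(ii) Let $X$ have law $\mu_{d,r}$ and let $\wt X=X+\sigma\Gamma$, where $\sigma^2=M/d$ and $\Gamma$ is an independent standard Gaussian vector. The density of $\wt X$ is log-concave by Pr\'ekopa's theorem. It is proportional to
\[
  e^{-\|x\|^2/(2\sigma^2)}\;\E\exp\left(\frac{\langle x,X\rangle}{\sigma^2}-\frac{\|X\|^2}{2\sigma^2}\right)~,
\]
and the second factor is log-convex in $x$. Hence $L\le\sigma^{-2}$. Since $r\ge1/2$, we have $\PP(A_d)\to1$. The vector $(S,Y)$ has identity covariance, so $\|\Cov(X)\|_{\mathrm{op}}\le1/\PP(A_d)\le2$ for large $d$. Thus $\kappa(\wt\mu_d)\le(2+\sigma^2)/\sigma^2\le3d/M$ for large $d$.

Write $I$ and $\wt I$ for the functions associated with $\mu_{d,r}$ and $\wt\mu_d$. Consider points $x_d=(s_d,y_d)$ as in Proposition \ref{prop:gauss}. By the symmetry of the noise, $\wt\mu_d(H)\ge\mu_{d,r}(H)/2$ for every halfspace $H$. Therefore $\wt I\le I+\log2$, and
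\begin{equation}
\label{eq:noiseup}
  \limsup_{d\to\infty}\wt I(x_d)/d\le\Phi(r(s))~.
\end{equation}
The vector $\theta$ of \eqref{eq:theta} now has $\lambda\le1/2$ and $0\le\rho\le\eta$, so that $\|\theta\|^2\le\eta^2d^2/4+O(d)$. Replacing $X$ by $\wt X$ multiplies the left-hand side of \eqref{eq:chernoff} by $e^{\sigma^2\|\theta\|^2/2}$. This gives
\begin{equation}
\label{eq:noiselow}
  \liminf_{d\to\infty}\wt I(x_d)/d\ge\Phi(r(s))-\frac{M\eta^2}8=\Phi(r(s))-\frac\eta{32}~.
\end{equation}
Put
\[
  t_1=\Phi\left(\frac12+\eta\right)\qquad\text{and}\qquad t_2=\Phi\left(\frac12+\frac\eta2\right)-\frac\eta{32}~.
\]
Since $\Phi'\le-1/6$ on $(0,3/4]$, we have $t_2-t_1\ge\eta/12-\eta/32>0$.

The first coordinate of $\wt X$ converges in distribution to $S$, and the squared norm of its remaining coordinates, divided by $d$, tends to $1$ in probability. The value $\wt I(\wt X)$ depends only on these two quantities. By Skorokhod's representation theorem, we may assume that they converge almost surely, and apply \eqref{eq:noiseup} and \eqref{eq:noiselow}. The upper limit of $\wt I(\wt X)/d$ is then at most $t_1$ when $S\ge1$, and its lower limit is at least $t_2$ when $S\le1/2$. By Lemma \ref{lem:curve}, for every $t\in(t_1,t_2)$,
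\[
  e^{-1}\le\liminf_{d\to\infty}p_d\big(e^{td}\big)\le\limsup_{d\to\infty}p_d\big(e^{td}\big)\le e^{-1/2}~.
\]
This is incompatible with \eqref{eq:sharp}. \qed

\section{Appendix}

We use three standard facts about log-concave distributions, all of which may be found in \cite[Section 5]{LoVe07}. Every halfspace that contains the mean has probability at least $1/e$ (Gr\"unbaum's inequality). A log-concave density on $\R$ with variance $v$ is at most $1/\sqrt v$. Its fourth central moment is at most a universal constant times $v^2$.

\subsection{Two bounds for the depth}

\begin{lemma}
\label{lem:depth}
Let $\mu$ have density $f$ and let $x\in\R^d$. Then $I(x)\ge\Lambda^*(x)$. Moreover, if $Z$ is a log-concave random vector with mean $x$ and density $f_Z$, and
\[
  \PP\left\{f_Z(Z)\le e^tf(Z)\right\}\ge\frac34~,
\]
then $I(x)\le t+3$.
\end{lemma}

\begin{proof}
For every $\theta$, we have $q(x)\le\PP\{\langle\theta,X-x\rangle\ge0\}\le\E\, e^{\langle\theta,X-x\rangle}$. This is the first claim. For the second, let $B=\{f_Z\le e^tf\}$ and $H=H(x,u)$. By Gr\"unbaum's inequality applied to $Z$,
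\[
  \mu(H)\ge e^{-t}\,\PP\{Z\in H\cap B\}\ge e^{-t}\left(\frac1e-\frac14\right)\ge e^{-t-3}~.\qedhere
\]
\end{proof}

\subsection{Truncated Gaussian densities}

For $\lambda>0$, the densities of the form \eqref{eq:family} are those of a Gaussian variable with some mean $m$ and variance $1/(2\lambda)$, conditioned to be positive. The conditional mean is a smooth function of $(m,\lambda)$. It has a positive derivative in $m$ and ranges over $(0,\infty)$. Hence $b$, $g$, $v$ and $h$ are well defined and continuous for $w,\lambda>0$. For $\lambda=0$ we have $b=1/w$, $v=w^2$ and $g=h=1+\log w$.

\begin{lemma}
\label{lem:family}
For all $w,\lambda>0$,
\begin{equation}
\label{eq:familybounds}
  v\le\min\left(w^2,\frac1{2\lambda}\right)~,\qquad b^2v\le1~,\qquad1+\log w-\lambda w^2\le h\le1+\log w~.
\end{equation}
The functions $\ol v$ and $\tau$ are continuous on $[0,\infty)$, with $\ol v$ strictly decreasing and $\tau$ strictly increasing. Moreover, $\ol v(0)=2$, $\tau(0)=\gamma+\log2$ and, as $\lambda\to\infty$,
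\[
  \ol v(\lambda)\sim\frac1{2\lambda}\sim\frac{2e}\pi\,e^{-2\tau(\lambda)}~.
\]
\end{lemma}

\begin{proof}
Fix $w$ and distinct $\lambda,\lambda'\ge0$. The relative entropy of $f_{w,\lambda'}$ with respect to $f_{w,\lambda}$ is positive. Since both densities have mean $w$, this reads
\begin{equation}
\label{eq:gibbs}
  h(w,\lambda)-h(w,\lambda')+\lambda\big(v(w,\lambda')-v(w,\lambda)\big)>0~.
\end{equation}
Adding the same inequality with $\lambda$ and $\lambda'$ exchanged shows that $v(w,\cdot)$ is strictly decreasing. Then \eqref{eq:gibbs} with $\lambda'>\lambda$ shows that $h(w,\cdot)$ is strictly decreasing too. In particular, $v\le w^2$ and $h\le1+\log w$. The lower bound on $h$ follows from \eqref{eq:gibbs} with $\lambda'=0$. The bound $v\le1/(2\lambda)$ is the Brascamp--Lieb inequality \cite{BrLi76}. Finally, integrating the identity $f'_{w,\lambda}(y)=-(b+2\lambda(y-w))f_{w,\lambda}(y)$ over $(0,\infty)$ gives $b=f_{w,\lambda}(0+)$, which lies in $[0,1/\sqrt v]$. This proves \eqref{eq:familybounds}.

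The monotonicity of $\ol v$ and $\tau$ follows, and their values at $0$ come from $\E W^2=2$ and $\E\log W=-\gamma$. Their continuity on $(0,\infty)$ follows from \eqref{eq:familybounds} by dominated convergence.

As $\lambda\to0$, \eqref{eq:familybounds} gives $h(w,\lambda)\to h(w,0)$. The difference $h(w,0)-h(w,\lambda)$ is the relative entropy of $f_{w,\lambda}$ with respect to $f_{w,0}$, so these densities converge in $L^1$ by Pinsker's inequality. Fatou's lemma and the bound $v\le w^2$ then give $v(w,\lambda)\to w^2$. By dominated convergence, $\ol v$ and $\tau$ are continuous at $0$.

For the last assertion, rescaling by $\sqrt\lambda$ gives
\[
  v(w,\lambda)=\frac{v(w\sqrt\lambda,1)}\lambda
  \qquad\text{and}\qquad
  h(w,\lambda)=h(w\sqrt\lambda,1)-\frac12\log\lambda~.
\]
As $w\to\infty$, the mean $m$ of the underlying Gaussian tends to infinity and the conditioning becomes negligible. Thus $v(w,1)\to1/2$ and $h(w,1)\to\frac12\log(\pi e)$. Together with continuity and \eqref{eq:familybounds}, this shows that $|h(w\sqrt\lambda,1)|\le C+|\log w|$ for some constant $C$ and all $\lambda\ge1$. By dominated convergence,
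\[
  2\lambda\,\ol v(\lambda)\to1
  \qquad\text{and}\qquad
  \tau(\lambda)=\log(2e)-\frac12\log\frac{\pi e}\lambda+o(1)~.
\]
The second relation says that $e^{-2\tau(\lambda)}\sim\pi/(4e\lambda)$, as required.
\end{proof}

\subsection{Proof of Lemma \ref{lem:curve}}

\begin{proof}
Let $N=\lfloor e^t\rfloor$. If $x\in K_N$, then every halfspace $H(x,u)$ contains a sample point. Hence $\PP\{x\in K_N\}\le Nq(x)$, which is at most $e^{-z}$ when $I(x)>t+z$. Integrating over $x$ gives the upper bound.

For the lower bound we use the main inequality of \cite{HaLyOb23}: if $q(x)>0$, then the smallest integer $k$ with $\PP\{x\in K_k\}\ge1/2$ satisfies $k\le(3d+1)/q(x)$. If $I(x)\le t-z$, the sample therefore contains at least
\[
  \lfloor e^t/k\rfloor\ge\frac{e^z}{3d+1}-1
\]
disjoint blocks of $k$ points. The convex hulls of these blocks contain $x$ independently, each with probability at least $1/2$. Thus $\PP\{x\notin K_N\}\le2^{1-e^z/(3d+1)}$, and integrating over $x$ gives the lower bound.
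\end{proof}

\end{document}
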